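\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bs}{\mathbf{s}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}

\title{Batched Nonparametric Bandits with Many Arms\\ and No Density Lower Bound via Tiered Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of batched Lipschitz contextual bandits on a predetermined grid, jointly in the horizon $T$, the number of arms $K$ and the number of batches $M$, up to a factor $(\ln K)^{\gamma}$ with $\gamma<1$. The margin condition is imposed arm by arm. The context distributions range from those with a density bounded below to arbitrary distributions on the unit cube. The upper bound is attained by \texttt{BaTE}, an elimination rule that draws its confidence level at random in each round, and it loses no factor depending on $T$ or $M$. The lower bound places the good region of each arm around a random Cantor set. With many arms, the minimax regret is polynomially smaller than the bound of Arya (2025). With a fixed number $M\ge3$ of batches and a long horizon, it grows faster than linearly in $K$, so that bound cannot hold uniformly in $K$.
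\end{abstract}

\section{Introduction}

In a multi-stage trial, each participant is assigned a treatment on the basis of observed covariates, and outcomes arrive only when a stage ends. Batched contextual bandits model this situation. A learner assigns one of $K$ arms to each of $T$ contexts and sees the rewards in $M$ batches. For $d$-dimensional contexts with a density bounded below, Lipschitz mean rewards and margin exponent $\alpha$, the main theorem of \citet{arya} states the regret bound
\begin{equation}\label{eq:arya}
K\,M\,T^{\frac{1-\gamma_0}{1-\gamma_0^M}}(\ln T)^{\gamma_0},\qquad \gamma_0=\frac{1+\alpha}{2+d},
\end{equation}
for a nearest neighbor UCB algorithm. The power of $T$ agrees with the two-armed lower bound of \citet{jm24}.

A two-armed lower bound does not tell us what additional arms cost. Under batching this question is delicate. The accuracy reached in one batch depends on how many arms share its samples, and that number depends on the accuracy reached in the batch before. The density assumption is a second limitation, since it excludes populations with rare subgroups.

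We address both points with Batched Tiered Elimination (\texttt{BaTE}) and a matching lower bound. Our contributions are as follows.
\begin{itemize}
\item We define a rate $\rho=\rho(T,K,M)$ by an explicit recursion. For all $T\ge K\ge2$ and all $M$, \texttt{BaTE} has regret $O(\rho(\ln K)^\gamma)$ (Theorem~\ref{thm:upper}), and every $M$-batch policy has worst-case regret $\Omega(\rho)$ (Theorem~\ref{thm:lower}).
\item We replace the density assumption by a tail condition with parameter $\theta$, which gives $\gamma=(1+\alpha)/(2+d+\alpha\theta)$. On the unit cube, a density bounded below has $\theta=0$, and \emph{every} distribution has $\theta=1$. The upper bound also holds on metric spaces, with $d$ an intrinsic dimension.
\item We solve the recursion for long horizons, for many arms and for many batches (Corollary~\ref{cor}).
\end{itemize}
For example, let $d=2$, $\alpha=1$, $\theta=0$ and $M=3$. Apart from the logarithm, \eqref{eq:arya} is of order $KT^{4/7}$, while the recursion gives
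\[
\rho=\min\big\{K^{9/7}T^{4/7},\ \ K\,T^{10/17},\ \ K^{3/4}T^{5/8},\ \ K^{3/11}T^{8/11}\big\}.
\]
The transitions occur at $K=T^{1/17}$, $T^{5/34}$ and $T^{3/14}$.

\subsection{Related Work}

The geometric structure of optimal batch grids was identified by \citet{prcs} and \citet{gao} for bandits without contexts. \citet{jm24} treated the nonparametric contextual problem with two arms and a density bounded above and below. They proved a lower bound of order $T^h$, $h=(1-\gamma_0)/(1-\gamma_0^M)$, for predetermined grids, and matched it up to logarithms by dynamic binning. \citet[Proposition 2]{jm25} place the two-armed minimax regret for adaptive grids between $M^{-4}T^h$ and $M(\ln T)T^h$, and study the cost of not knowing $\alpha$. Together with \citet{arya}, these are the closest works to ours. Recent results on batched Lipschitz bandits \citep{lyu,feng} concern a continuum of arms without contexts.

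The fully sequential rate in $T$ is due to \citet{rz} and \citet{pr}. \citet{reeve} obtained it in terms of an intrinsic dimension. \citet{zhao} use the arm-by-arm margin condition and a tail condition on the density. Our exponent $\gamma$ appears in their sequential rate, with tail index $1/\theta$. Their lower bounds are for two arms, and they explicitly leave optimality in $K$ aside.

Several of our tools come from this literature. Elimination on nested cells is from \citet{pr} and \citet{jm24}. Choosing a neighborhood by comparing its radius with its sample count follows \citet{kpotufe}, \citet{reeve} and \citet{zhao}. Our random tiers are related to the randomized confidence widths of \citet{vaswani} and to the evidence-weighted sampling of \citet{honda}. The lower bound uses signed bumps as in \citet{at} and \citet{rz}, and random nested sets in the spirit of \citet{ksu}. Its induction over batches resembles round elimination \citep{aaak}. Our proofs do not rely on any earlier regret bound.

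\section{Setup}

Let $\A=\{1,\dots,K\}$ and $T\ge K\ge2$. In round $t$ the learner sees a context $X_t\sim P_X$ in a metric space $\X$, selects $a_t\in\A$, and earns
\[
Y_t=f_{a_t}(X_t)+\epsilon_{t,a_t}.
\]
The space carries known, nested, countable Borel partitions $\mathcal Q_0,\mathcal Q_1,\dots$. Cells of level $l$ have diameter at most $\bar r2^{-l}$, and $Q_l(x)$ is the cell of level $l$ containing $x$. On $[0,1]^d$ we use dyadic cubes.

\begin{assumption}[Sub-Gaussian noise]\label{a:noise}
The vectors $(X_t,\epsilon_{t,1},\dots,\epsilon_{t,K})$ are independent over $t$, and $\E[e^{\lambda\epsilon_{t,a}}\mid X_t]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$, $t$ and $a$.
\end{assumption}

\begin{assumption}[Context tails]\label{a:tail}
There are $d>0$, $\theta\ge0$ and $\underline c\in(0,1]$ such that $u(x)=\inf_{l\ge0}2^{ld}P_X(Q_l(x))$ satisfies
\[
P_X\big(u(X)<\underline c\,v^{\theta}\big)\le v\qquad\text{for all }v>0.
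\]
\end{assumption}

A density at least $\underline c$ on $[0,1]^d$ gives $\theta=0$. Any distribution on $[0,1]^d$ satisfies the assumption with $\theta=1$. Indeed, $\{u<v\}$ is the disjoint union of the maximal dyadic cubes with $P_X(Q)<v\operatorname{vol}(Q)$, so its mass is at most $v$.

The case $\theta=0$ also covers a known compact subset $\X$ of a Euclidean space of any dimension, if balls of radius $r\le1$ centered in $\X$ have mass at least a constant times $r^d$. Such a set has nested partitions whose cells of level $l$ contain, and are contained in, balls of $\X$ of radius comparable to $2^{-l}$ \citep{krs}.

An $M$-batch policy consists of a predetermined grid $0=t_0\le t_1\le\dots\le t_M=T$ and rules $\pi_t:\X\to\A$, with $a_t=\pi_t(X_t)$. The rule $\pi_t$ may depend on a random seed, earlier contexts, and the rewards of completed batches. The batch lengths are $n_m=t_m-t_{m-1}$, and an empty batch is simply unused. With $f_*=\max_af_a$ and $\Delta_a=f_*-f_a$, the expected regret is
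\[
R_T(\pi)=\E\sum_{t=1}^T\Delta_{a_t}(X_t).
\]

\begin{assumption}[Lipschitz smoothness]\label{a:lip}
Each $f_a:\X\to[0,1]$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Margin]\label{a:margin}
There are $\alpha,D>0$ such that $P_X(0<\Delta_a(X)\le\delta)\le D\delta^\alpha$ for every $a\in\A$ and $\delta>0$.
\end{assumption}

This is the margin condition of \citet{arya}. Requiring it only for small $\delta$, as is done there, changes only $D$. Any number of arms may tie for the maximum.

\begin{remark}
We assume throughout that $\alpha+\theta<d+1$. In the main range $d\ge1$, $\alpha\le1$, $\theta\le1$, this excludes only the point $d=\alpha=\theta=1$.
\end{remark}

\paragraph{Notation:} Put
\[
p=d+2,\qquad q=\frac\alpha p,\qquad\gamma=\frac{1+\alpha}{p+\alpha\theta},\qquad\beta=\frac{p-\alpha}{1+\theta},\qquad S_m(z)=\sum_{j=0}^{m-1}z^j .
\]
The condition $\alpha+\theta<d+1$ gives $q<1$, $\beta>1$, $\theta\gamma<1$ and $1/(p-\alpha)<\gamma<1$. Constants in $\lesssim,\gtrsim,\asymp$ may depend on $d,\alpha,\theta,L,\bar r,\sigma,D,\underline c$, but never on $T$, $K$, $M$ or a batch index.

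\section{Batched Tiered Elimination (\texttt{BaTE}) Algorithm}

Elimination at constant confidence discards the best arm with constant probability, while elimination at confidence $1-1/T$ costs a power of $\ln T$. \texttt{BaTE} keeps one candidate set for each \emph{tier} $i=0,1,2,\dots$. Tier $i$ errs with probability at most $2^{-i}/K$ and receives a fraction $2^{-i-1}$ of the rounds. Every tier eliminates whatever a higher tier eliminates, and this limits the damage when a low tier errs.

Set $r_l=\max\{1,L\bar r\}\,2^{-l}$ and $C_0=\max\{4,2\sigma^2\}$. For $i\ge0$ and $1\le j<M$, set
\begin{equation}\label{eq:h}
h_{i,j}=\ln\big(4K^2\,2^{\,i+M-j}\big)\ \le\ 5(i+1)(M-j)\ln K .
\end{equation}
Let $N_{j,a}(Q)$ be the number of rounds of batch $j$ with $X_t\in Q$ and $a_t=a$, and let $\bar Y_{j,a}(Q)$ be their mean reward. For $Q\in\mathcal Q_l$, the \emph{record} $(j,a,Q)$ is \emph{$i$-reliable} if
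\begin{equation}\label{eq:reliable}
N_{j,a}(Q)\ge C_0\,4^l\,h_{i,j}.
\end{equation}
After batch $m$, arm $a$ is \emph{$i$-eliminated in} $Q\in\mathcal Q_l$ if there are $i$-reliable records $(j,a,Q)$ and $(j',b,Q)$ with $j,j'\le m$ and
\begin{equation}\label{eq:elim}
\bar Y_{j',b}(Q)-\bar Y_{j,a}(Q)>4r_l .
\end{equation}
Let $\A_{i,m}(x)$ be the set of arms that, after batch $m$, are not $i$-eliminated in any cell containing $x$. These sets increase with $i$, and they equal $\A$ for large $i$.

\begin{algorithm}[h]
\caption{\texttt{BaTE} for Batched Nonparametric Bandits}
\begin{algorithmic}[1]
\State Input: grid $t_0,\dots,t_M$.
\For{$m=1,\dots,M$}
\For{$t=t_{m-1}+1,\dots,t_m$}
\State Observe $X_t$ and draw an independent tier $I_t$ with $\P(I_t=i)=2^{-i-1}$.
\State Find the least $i\ge I_t$ with $\A_{i,m-1}(X_t)\neq\emptyset$.
\State Pull an arm drawn uniformly from $\A_{i,m-1}(X_t)$.
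\EndFor
\State Collect the rewards of batch $m$ and form its records.
\EndFor
\end{algorithmic}
\end{algorithm}

The parameters $d$, $\alpha$ and $\theta$ enter only through the grid.

\section{Minimax Analysis on the Expected Regret}

We first define the grid and the rate. We then give the upper bound, the lower bound and closed forms.

\subsection{Batch sizes}

The following picture motivates the definitions. Take a region of mass $w$ and density $w^\theta$. Suppose that batch $j$ has length $s_j$ and that $k_j$ arms compete at each point of the region. Rewards can then be estimated to an accuracy $\delta_j$, and the margin condition limits the number $k_{j+1}$ of arms that remain:
\begin{equation}\label{eq:profile}
k_1=K,\qquad \delta_j=\Big(\frac{k_j}{w^\theta s_j}\Big)^{1/p},\qquad k_{j+1}=K\min\Big\{1,\frac{\delta_j^\alpha}{w}\Big\}.
\end{equation}
If $k_{m+1}\ge1$, the region costs about $w\delta_m$ per round in batch $m+1$. The cost of the worst region has a closed form. For positive $\bs=(s_1,\dots,s_m)$, let
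\[
G_i(\bs)=\Big(K^{-q^{m-i}}\prod_{j=i}^m s_j^{\,q^{m-j}}\Big)^{1/S_{m-i+1}(q)},\qquad G=\max_{1\le i\le m}G_i,\qquad
\Psi(\bs)=\prod_{j=1}^m\Big(\frac K{s_j}\Big)^{q^{m-j}/p}.
\]
Thus $G_i$ is a weighted geometric mean of $s_i/K,s_{i+1},\dots,s_m$. Define
\begin{equation}\label{eq:Phi}
\Phi(\bs)=\min\big\{K^{1-\theta\gamma}G(\bs)^{-\gamma},\ \Psi(\bs)\big\},
\end{equation}
and put $\Phi=\Psi=1$ for the empty sequence. The rate $\rho=\rho(T,K,M)\ge K$ equalizes the cost of the batches:
\begin{equation}\label{eq:rho}
\tau_1=\rho,\qquad \tau_{m+1}=\frac{\rho}{\Phi(\tau_1,\dots,\tau_m)},\qquad \tau_M=T.
\end{equation}

\begin{lemma}\label{lem:Phi}
\begin{enumerate}
\item[(a)] $\Phi$ is the minimum of $m+1$ monomials $K^e\prod_js_j^{-b_j}$ with $0\le b_j\le q^{m-j}$ and $\sum_jb_j\le\gamma$. In particular, if $\lambda\ge1$ and $s_j'\ge s_j/(\lambda4^{m-j})$ for all $j$, then $\Phi(\bs')\lesssim\lambda^\gamma\Phi(\bs)$.
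\item[(b)] If $\bs$ is nondecreasing, there is $w\in(0,1]$ for which \eqref{eq:profile} satisfies
\[
\delta_1\ge\dots\ge\delta_m,\qquad w=\min\{1,K\delta_m^\alpha\},\qquad w\delta_m\le\Phi(\bs).
\]
If also $s_1\ge K$, then $w\delta_m=\Phi(\bs)$ and $\delta_m^\alpha\le w$, and $\Phi(\bs)=\Psi(\bs)$ whenever $K\Psi(\bs)^\alpha\ge1$.
\item[(c)] Equation \eqref{eq:rho} has a unique solution $\rho\ge K$, and $\tau_1\le\dots\le\tau_M$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:rate}. We run \texttt{BaTE} with
\begin{equation}\label{eq:grid}
n_j=\lfloor2^{\,j-M}\tau_j\rfloor\quad(j<M),\qquad n_M=T-\sum_{j<M}n_j .
\end{equation}
The factors $2^{j-M}$ make the regrets of the batches summable, which avoids a factor $M$.

\subsection{Regret bounds}

The following bound on a single round holds for any grid. It is proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:round}
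Suppose Assumptions \ref{a:noise}--\ref{a:margin} hold. Let $0<s_1\le\dots\le s_{M-1}$ satisfy $n_j\ge\lfloor(M-j)s_j\ln K\rfloor$. Then for $1\le m<M$ and every round $t$ of batch $m+1$, \texttt{BaTE} satisfies
$\E\Delta_{a_t}(X_t)\lesssim\Phi(s_1,\dots,s_m)$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a:noise}--\ref{a:margin}, for all $T\ge K\ge2$ and $M\ge1$, \texttt{BaTE} with the batch sizes \eqref{eq:grid} satisfies
\[
R_T(\pi)\lesssim(\ln K)^{\gamma}\,\rho(T,K,M).
\]
\end{theorem}

\begin{proof}
For $j<M$, put $\lambda_j=(M-j)2^{M-j}\ln K\ge1$ and $s_j=\tau_j/\lambda_j$. This sequence satisfies the hypotheses of Lemma~\ref{lem:round}. For $j\le m<M$ we have $\lambda_j\le4^{m-j}\lambda_m$, so Lemma~\ref{lem:Phi}(a) gives
\[
\Phi(s_1,\dots,s_m)\lesssim\lambda_m^\gamma\,\Phi(\tau_1,\dots,\tau_m)=\lambda_m^\gamma\,\rho/\tau_{m+1}.
\]
The first batch costs at most $n_1\le\rho$. Since $n_{m+1}\le2^{m+1-M}\tau_{m+1}$ and $\gamma<1$,
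\[
R_T(\pi)\lesssim\rho+\rho\sum_{m=1}^{M-1}2^{m-M}\lambda_m^\gamma
\le\rho+\rho(\ln K)^\gamma\sum_{k\ge1}k^\gamma2^{-(1-\gamma)k}\lesssim\rho(\ln K)^\gamma.\qedhere
\]
\end{proof}

For the lower bound, let $\X=[0,1]^d$ with $d\in\mathbb N$, and let $0<\alpha\le1$, $0\le\theta\le1$ and $\underline c\le1/2$. Let $\mathcal P$ be the class of instances $(P_X,f_1,\dots,f_K)$ satisfying Assumptions \ref{a:tail}--\ref{a:margin}, with independent $N(0,\sigma^2)$ noise. We take $L,\sigma>0$ and $D\ge D_0$, where $D_0\ge1$ depends only on $d,\alpha,L,\sigma$. Appendix~\ref{app:lower} proves the counterpart of Lemma~\ref{lem:round}.

\begin{lemma}\label{lem:lower}
Fix a grid and $1\le m<M$. Let $K\le s_1\le\dots\le s_m$ satisfy $t_j\le s_j$ for $j\le m$. There is a prior on $\mathcal P$ under which every policy using this grid has
$\E\Delta_{a_t}(X_t)\gtrsim\Phi(s_1,\dots,s_m)$ for every $t\le t_{m+1}$. If $\theta=0$, the contexts are uniform under this prior.
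\end{lemma}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
For all $T\ge K\ge2$ and $M\ge1$, every $M$-batch policy satisfies
\[
\sup_{\mathcal P}R_T(\pi)\gtrsim\rho(T,K,M).
\]
\end{theorem}

\begin{proof}
Since $t_M=\tau_M$, there is a least $m\ge0$ with $t_{m+1}\ge\tau_{m+1}$. If $m=0$, take uniform contexts, and give mean $1$ to a uniformly random arm and mean $0$ to the others. The first batch then costs at least $t_1/2\ge\rho/2$. If $m\ge1$, Lemma~\ref{lem:lower} with $s_j=\tau_j$ gives regret at least a constant times $\tau_{m+1}\Phi(\tau_1,\dots,\tau_m)=\rho$.
\end{proof}

\begin{corollary}[Closed forms]\label{cor}
Let $\kappa=1+(1-\theta)\gamma$ and $\gamma_0=(1+\alpha)/p$.
\begin{enumerate}
\item[(i)] \emph{Long horizon.} For all $T,K,M$,
\[
T^{1/S_M(\gamma)}\le\rho\le\big(K^{\kappa S_{M-1}(\gamma)}\,T\big)^{1/S_M(\gamma)}.
\]
The second inequality is an equality when $K\le T^{c_M}$, where $c_M>0$ depends only on $M,d,\alpha,\theta$.
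\item[(ii)] \emph{Many arms.} For all $T,K,M$, we have $\rho\le K\,(T/K)^{p/(p+S_{M-1}(\gamma_0))}$, with equality when $K\ge T^{\alpha/p}$.
\item[(iii)] \emph{Many batches.} There are $A>0$ and $\mu\in(0,1)$, depending only on $d,\alpha,\theta$, such that
\[
\rho_\infty\le\rho\le\rho_\infty T^{A\mu^M},\qquad \rho_\infty=\min\big\{K^{1-\theta\gamma}T^{1-\gamma},\ T(K/T)^{1/(p-\alpha)}\big\}.
\]
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:rate}. Taking $M=T$ in Theorem~\ref{thm:lower} shows that $\rho_\infty$ is a lower bound for fully sequential policies too. By (iii), $O(\ln\ln T)$ batches attain it up to $(\ln K)^\gamma$, whatever the number of arms.

\begin{remark}[Comparison with Previous Work]
Let $\theta=0$, so that $\gamma=\gamma_0$, and write $B=KT^{1/S_M(\gamma)}$. Then \eqref{eq:arya} equals $BM(\ln T)^\gamma$.

If $K$ is bounded, if $M=2$, or if $M$ exceeds a suitable multiple of $\ln\ln T$, then $\rho\lesssim B$. In these cases Theorem~\ref{thm:upper} removes the factor $M$ and replaces $\ln T$ by $\ln K$.

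If $K\ge T^{\alpha/p}$, then (ii) gives $\rho\le KT^{(p-\alpha)/(p+S_{M-1}(\gamma))}$. For each fixed $M$ this is polynomially smaller than $B$, because $(p-\alpha)S_M(\gamma)=p+S_{M-1}(\gamma)-\alpha\gamma^{M-1}$.

If $M\ge3$ and $K\le T^{c_M}$, then (i) gives
\[
\rho=B\cdot K^{(\gamma+\dots+\gamma^{M-2})/S_M(\gamma)}.
\]
Take $K=\lfloor T^{c_M}\rfloor$ in Theorem~\ref{thm:lower}. It follows that no policy satisfies \eqref{eq:arya} with a constant that is independent of $K$, or polylogarithmic in $K$, even for uniform contexts. This does not conflict with \eqref{eq:arya} when $K$ is held fixed.
\end{remark}

\begin{remark}[Prescribed grids]
Suppose a grid with $t_1\ge K$ and $t_{m+1}\ge2t_m$ is imposed, and put $V=\max_{0\le m<M}t_{m+1}\Phi(t_1,\dots,t_m)$. Apply Lemma~\ref{lem:round} with $s_j=t_j/(2M\ln K)$, and Lemma~\ref{lem:lower} with $s_j=t_j$, treating the first batch as above. The minimax regret over $\mathcal P$ on this grid lies between constant multiples of $V$ and $M(M\ln K)^\gamma V$.
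\end{remark}

\section{Conclusion}

The regret of a batched nonparametric bandit is governed by a recursion between estimation accuracy and the number of surviving arms. Tiered elimination attains the resulting rate without a lower bound on the context density, and no policy on a predetermined grid improves on it by more than a constant factor.

Some questions remain. Our two bounds differ by $(\ln K)^\gamma$. The lower bound covers $\alpha,\theta\le1$ and does not cover grids chosen from the data. The algorithm needs partitions of a known context space, and its grid depends on $d$, $\alpha$ and $\theta$. For a fixed number of batches, \citet{jm25} show that some dependence on $\alpha$ is unavoidable.

\appendix
\section{Proof for the Regret Upper Bound}\label{app:upper}

We prove Lemma~\ref{lem:round} by controlling the candidate sets at a fixed context and then integrating over contexts.

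\paragraph{Quantities of interest:} Let $\nu(x,\delta)=\#\{a:\Delta_a(x)\le\delta\}$. Write $\nu_0(x)=\nu(x,0)\ge1$ and $\nu_+(x,\delta)=\nu(x,\delta)-\nu_0(x)$. Assumption~\ref{a:margin} gives
\begin{equation}\label{eq:count}
\E\,\nu_+(X,\delta)\le DK\delta^\alpha .
\end{equation}
For positive $\bs=(s_1,\dots,s_m)$, define the deterministic local accuracies $\eta_j=\eta_j(x;\bs)$ and the local cost $g$ by
\[
\eta_0=1,\qquad \eta_j=\min\Big\{\eta_{j-1},\Big(\frac{\underline c\,\nu(x,\eta_{j-1})}{s_j\,u(x)}\Big)^{1/p}\Big\},\qquad
g(x;\bs)=\eta_m\min\Big\{1,\frac{\nu_+(x,\eta_m)}{\nu_0(x)}\Big\},
\]
with the convention $1/0=\infty$. The effective sample sizes of tier $i$ are
\[
\bs^{(i)}=\frac{\underline c\;\bs}{C_1(i+1)2^i},\qquad C_1=40\,C_0(16r_0)^p .
\]

\begin{lemma}\label{lem:local}
In the setting of Lemma~\ref{lem:round}, fix $x\in\X$, $1\le m<M$ and $i\ge0$. The event
\[
\mathcal E_i=\Big\{\{a:\Delta_a(x)=0\}\subseteq\A_{i,m}(x)\subseteq\{a:\Delta_a(x)\le\eta_m(x;\bs^{(i)})\}\Big\}
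\]
has probability at least $1-2^{-i}/K$.
\end{lemma}

\begin{proof}
Reliability and elimination refer to tier $i$, and $\eta_j=\eta_j(x;\bs^{(i)})$. By \eqref{eq:reliable}, if $(j,a,Q)$ is reliable, then so is $(j,a,Q')$ for every ancestor $Q'$ of $Q$.

\emph{Step 1: noise.} Fix $j\le m$ and $a$. Condition on the earlier batches and on the contexts and actions of batch $j$. The noise variables of batch $j$ remain independent and sub-Gaussian. If any record $(j,a,Q_l(x))$ is reliable, let $l^*$ be the largest such $l$. For $l\le l^*$ we have $N_{j,a}(Q_l(x))\ge C_04^{l^*}h_{i,j}$. The probability that the average noise in $(j,a,Q_l(x))$ exceeds $r_l$ in absolute value for some $l\le l^*$ is therefore at most
\[
2\sum_{l\le l^*}\exp\big(-4^{l^*-l}h_{i,j}\big)\le3e^{-h_{i,j}} .
\]
The function $f_a$ varies by at most $r_l$ on $Q_l(x)$. So, outside an event of probability $3K\sum_{j\le m}e^{-h_{i,j}}$,
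\begin{equation}\label{eq:acc}
|\bar Y_{j,a}(Q_l(x))-f_a(x)|\le2r_l\quad\text{for all reliable }(j,a,Q_l(x))\text{ with }j\le m .
\end{equation}
By \eqref{eq:elim} and \eqref{eq:acc}, no arm that is optimal at $x$ is then eliminated in a cell containing $x$.

\emph{Step 2: sample counts.} Let $l_j$ be the least level with $8r_{l_j}\le\eta_j$. These levels are nondecreasing, and $2^{-l_j}\ge\eta_j/(16r_0)$. Let $\mathcal C_j$ be the event that, after batch $j$, every arm with $\Delta_a(x)>\eta_j$ is eliminated in one of $Q_0(x),\dots,Q_{l_j}(x)$. The event $\mathcal C_0$ always holds. If $\eta_j=\eta_{j-1}$, then $\mathcal C_{j-1}$ implies $\mathcal C_j$.

Suppose $\eta_j<\eta_{j-1}$. With $\nu=\nu(x,\eta_{j-1})$, the definition of $\eta_j$ gives
\begin{equation}\label{eq:bal}
s_j\,u(x)\,\eta_j^p=C_1(i+1)2^i\nu .
\end{equation}
Since $u(x)\le1$ and $\eta_j\le1$, we have $s_j\ge C_1$, and hence $n_j\ge\frac12(M-j)s_j\ln K$.

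Condition on the first $j-1$ batches and suppose that $\mathcal C_{j-1}$ holds. Put $Q=Q_{l_j}(x)$. Then $|\A_{i,j-1}(x')|\le\nu$ for all $x'\in Q$. Call an arm \emph{pending} if it is not eliminated in $Q_0(x),\dots,Q_{l_j}(x)$ and has no reliable record in $Q$. A pending arm has no reliable record in any descendant of $Q$, so it belongs to $\A_{i,j-1}(x')$ for all $x'\in Q$. Its count $N_{j,a}(Q)$ is thus binomial with mean at least
\[
\frac{n_jP_X(Q)}{2^{i+1}\nu}\ \ge\ \frac{(M-j)\ln K}{4}\cdot\frac{s_ju(x)2^{-l_jp}}{2^i\nu}\cdot4^{l_j}\ \ge\ 2C_04^{l_j}h_{i,j},
\]
where we used \eqref{eq:bal} and \eqref{eq:h}. This mean is at least $8h_{i,j}$. By the multiplicative Chernoff bound, all pending arms acquire a reliable record in $Q$, except with probability $Ke^{-h_{i,j}}$.

Suppose they do, and that \eqref{eq:acc} holds. Every arm not previously eliminated in $Q_0(x),\dots,Q_{l_j}(x)$ now has a reliable record in $Q$, and this includes an arm optimal at $x$. Any of these arms with $\Delta_a(x)>\eta_j\ge8r_{l_j}$ satisfies \eqref{eq:elim} against the optimal arm. Hence $\mathcal C_j$ holds.

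By induction, \eqref{eq:acc} and $\mathcal C_m$ hold together except with probability $4K\sum_{j<M}e^{-h_{i,j}}\le2^{-i}/K$. They imply $\mathcal E_i$.
\end{proof}

Next we compare the local recursion with \eqref{eq:profile}. Exact ties need care, since they dilute the samples and are not restricted by the margin condition. They also reduce the chance of pulling a suboptimal arm, and the denominator $\nu_0$ in $g$ accounts for this.

\begin{lemma}\label{lem:integrate}
For every positive nondecreasing $\bs$, we have $\E\,g(X;\bs)\lesssim\Phi(\bs)$.
\end{lemma}

\begin{proof}
Take $w,\delta_j,k_j$ from Lemma~\ref{lem:Phi}(b). Put $c=2^{p+1}$ and $c_j=c\,2^{m-j}$. For $\lambda\ge1$, set
\[
v=\lambda^{-\beta},\qquad\bar\delta_j=\lambda c_j\delta_j,\qquad H_\lambda=\frac{K(\lambda\delta_m)^\alpha}{wv}.
\]
Let $B_\lambda$ be the set of $x$ such that $u(x)<\underline c(wv)^\theta$, or $\nu_+(x,\bar\delta_j)>2^{m-j}K\bar\delta_j^\alpha/(wv)$ for some $1\le j<m$. Assumption~\ref{a:tail}, \eqref{eq:count} and Markov's inequality give $P_X(B_\lambda)\le(1+D)wv$.

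We claim that if $x\notin B_\lambda$ and $\nu_0(x)\le H_\lambda$, then $\eta_j\le\bar\delta_j$ for $1\le j\le m$. For $j=1$ we have $\eta_1^p\le v^{-\theta}\delta_1^p\le\lambda^p\delta_1^p$. Assume the claim for some $j<m$. Since $\delta_m\le\delta_j$,
\[
\nu(x,\eta_j)\le\min\Big\{K,\ \frac{2^{m-j+1}K\bar\delta_j^\alpha}{wv}\Big\}\le2^{m-j+1}(\lambda c_j)^\alpha v^{-1}k_{j+1}.
\]
Using $\alpha+\beta(1+\theta)=p$, we obtain $\eta_{j+1}^p\le2^{m-j+1}c_j^\alpha\lambda^p\delta_{j+1}^p$. Since $p-\alpha>1$, our choice of $c$ gives $2^{m-j+1}c_j^\alpha\le c_{j+1}^p$. This proves the claim.

On the set $\{c\lambda\delta_m<\eta_m\le2c\lambda\delta_m\}$, the claim implies
\[
g(x;\bs)\le2c\lambda\delta_m\Big(\mathbf 1_{B_\lambda}(x)+\frac{\nu_+(x,2c\lambda\delta_m)}{H_\lambda}\Big).
\]
By \eqref{eq:count}, the right side has expectation $\lesssim\lambda^{1-\beta}w\delta_m$. These bounds are summable over $\lambda=1,2,4,\dots$, because $\beta>1$. On the remaining set $\{\eta_m\le c\delta_m\}$ we have $g\le c\delta_m\min\{1,\nu_+(x,c\delta_m)\}$, whose expectation is $\lesssim\delta_m\min\{1,K\delta_m^\alpha\}=w\delta_m$. Altogether $\E g\lesssim w\delta_m\le\Phi(\bs)$.
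\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The pair $(X_t,I_t)$ is independent of the first $m$ batches. Fix $X_t=x$ and write $g_i=g(x;\bs^{(i)})$. On $\mathcal E_i$, the set $\A_{i,m}(x)$ is nonempty, its average gap is at most $g_i$, and its largest gap is at most $Kg_i$.

If $\mathcal E_{I_t}$ holds, the conditional regret is at most $g_{I_t}$. Otherwise let $i$ be the first index above $I_t$ for which $\mathcal E_i$ holds. It exists almost surely by the Borel--Cantelli lemma. The candidate sets are nested, so the pulled arm lies in $\A_{i,m}(x)$ and costs at most $Kg_i$. Moreover, $\mathcal E_{i-1}$ fails. Lemma~\ref{lem:local} now gives
\[
\E[\Delta_{a_t}(X_t)\mid X_t=x]\le\sum_{i\ge0}2^{-i-1}g_i+\sum_{i\ge1}\P(\mathcal E_{i-1}^c)\,Kg_i\le3\sum_{i\ge0}2^{-i}g_i .
\]
By Lemmas~\ref{lem:integrate} and \ref{lem:Phi}(a), the integral of the right side is at most a constant times
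$\Phi(\bs)\sum_{i\ge0}2^{-i}((i+1)2^i)^\gamma$. The series converges because $\gamma<1$.
\end{proof}

\section{Proof for the Regret Lower Bound}\label{app:lower}

We prove Lemma~\ref{lem:lower}. Take $w,\delta_j,k_j$ from Lemma~\ref{lem:Phi}(b), so that
\begin{equation}\label{eq:w}
\delta_m^\alpha\le w\le K\delta_m^\alpha,\qquad w\delta_m=\Phi(\bs).
\end{equation}
Distances in this appendix are in the supremum norm. A constant $c_*\in(0,1]$ will be fixed in Lemma~\ref{lem:info}. Until then, implicit constants depend neither on $c_*$ nor on $D$.

\paragraph{Contexts:} Let $\omega$ be the power of two with $w^{(1-\theta)/d}/8<\omega\le w^{(1-\theta)/d}/4$. Put $\Omega=[0,\omega)^d$ and $\Omega'=[0,2\omega)^d$. Let $P_X$ have density $w^\theta$ on $\Omega'$ and constant density elsewhere. That constant lies in $[1,2]$. We have $P_X(\Omega)\asymp w$ and $P_X(\Omega')\le w$.

Everywhere $u\ge w^\theta$. Outside $\Omega'$ we have $u\ge1/2$, since a dyadic cube containing such a point either misses $\Omega'$ or has at least twice its volume. Thus $\{u<\underline cv^\theta\}$ is empty for $v\le w$ and lies in $\Omega'$ for $w<v\le1$. This verifies Assumption~\ref{a:tail}.

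\paragraph{Scales:} Let $l_0$ be the least level with $2^{-l_0}\le w^{1/\alpha}/8$. Then $2^{-l_0}\le\omega$. For $l\ge l_0$ put
\[
\chi_l=2^{-\lfloor\alpha(l-l_0)\rfloor}\asymp2^{-l\alpha}/w .
\]
For $1\le j\le m$, set $c_j=c_*2^{j-m}$ and $l_j=\max\{l_0,\lceil-\log_2(c_j\delta_j)\rceil\}$. Write $J=l_m$ and $\varepsilon=2^{-J}$. Considering the two cases in this maximum, and using \eqref{eq:profile} and \eqref{eq:w}, we get
\begin{equation}\label{eq:scales}
2^{-l_j}\le c_j\delta_j,\qquad K\chi_{l_{j-1}}\gtrsim c_j^\alpha k_j\quad(1\le j\le m),\qquad
\varepsilon\ge c_*\delta_m/16,\qquad K\chi_J\gtrsim c_*^\alpha .
\end{equation}
The levels $l_j$ need not be monotone in $j$.

\paragraph{Random arms:} The first $K'=\lfloor K/2\rfloor$ arms are generated independently. Arm $a$ \emph{retains} all cubes of level $l_0$ in $\Omega$. For $l_0\le l<J$, a retained cube of level $l$ passes on all its children if $\chi_{l+1}=\chi_l$. Otherwise $\chi_{l+1}=\chi_l/2$, since $\alpha\le1$. The cube then passes on the children in its lower or its upper half along the first coordinate, according to an independent fair coin. The union $F_{a,l}$ of retained cubes of level $l$ always has mass $\chi_lP_X(\Omega)$. Each cube of level $l$ in $\Omega$ is retained with probability $\chi_l$.

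Each retained cube of level $J$ receives an independent sign, which is $+1$ with probability
\[
\xi=\tfrac12\min\{1,(K'\chi_J)^{-1}\}
\]
and $-1$ otherwise. Let $Z_a(x)$ be this sign on $F_{a,J}$, and let $Z_a=0$ elsewhere. Define
\[
\Lambda(x)=\min_{1\le k\le d}\dist(x_k,\varepsilon\mathbb Z),\qquad
\psi_a(x)=\min_{Q\text{ retained by }a}\max\{\operatorname{side}(Q),\dist(x,Q)\}-\varepsilon,
\]
and $\phi_a=-\psi_a+Z_a\Lambda$. The function $\psi_a$ is nonnegative and $1$-Lipschitz, and it vanishes on $F_{a,J}$.

\paragraph{Reference arms:} Assign to the other $K-K'$ arms closed intervals $U_a$ that cover $[0,1]$, have endpoints in $\varepsilon\mathbb Z$, and satisfy $|U_a\cap[0,\omega]|\le\omega/(K-K')+\varepsilon$. To do so, split $[0,\omega]$ into nearly equal pieces, extend the last piece to $1$, and repeat intervals if arms are left over. Set $\phi_a(x)=-\dist(x_1,U_a)$.

For all arms, the mean rewards are $f_a=\frac12+\frac12\min\{1,L\}\,\phi_a$. The maximum of $\phi_a$ over the reference arms is identically zero. Hence $\phi_*=\max_a\phi_a$ satisfies
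\begin{equation}\label{eq:star}
\phi_*(x)=\Lambda(x)\,\mathbf 1\{Z_a(x)=1\text{ for some }a\le K'\}.
\end{equation}

\begin{lemma}\label{lem:class}
Every realization satisfies Assumption~\ref{a:lip}. It also satisfies Assumption~\ref{a:margin}, with a constant depending only on $d,\alpha,L,c_*$.
\end{lemma}

\begin{proof}
The function $Z_a\Lambda$ is $1$-Lipschitz, since $\Lambda$ vanishes on the faces of the cubes of level $J$. So every $\phi_a$ is $2$-Lipschitz with values in $[-1,1]$. This gives Assumption~\ref{a:lip}, for the Euclidean norm as well. For the margin condition it suffices to show that
\[
P_X(0<\phi_*-\phi_a\le\delta)\lesssim(\delta/c_*)^\alpha\qquad(0<\delta\le1).
\]
The density is constant on each cube of level $J$. Within such a cube, $\{\Lambda\le\delta\}$ therefore has relative mass at most
\begin{equation}\label{eq:thin}
\min\{1,2d\delta/\varepsilon\}\le2d(\delta/\varepsilon)^\alpha .
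\end{equation}

\emph{Random arms.} We first show that
\begin{equation}\label{eq:psi}
P_X(\psi_a\le\delta)\lesssim\delta^\alpha\qquad(\varepsilon\le\delta\le1).
\end{equation}
If $\psi_a(x)\le\delta$, then $x$ is within $2\delta$ of a retained cube of side at most $2\delta$. If $2\delta>2^{-l_0}$, the whole $2\delta$-neighborhood of $\Omega$ has mass at most $w+4d\delta\lesssim\delta^\alpha$. Otherwise let $l$ be the least level with $2^{-l}\le2\delta$, so that $l_0\le l\le J$. Then $x\in\Omega'$ and $\dist(x,F_{a,l})\le2\cdot2^{-l}$. Such points have mass at most $5^d\chi_lP_X(\Omega)\lesssim\delta^\alpha$. This proves \eqref{eq:psi}.

By \eqref{eq:star}, at each point $\phi_*-\phi_a$ equals $\psi_a$, $\psi_a+\Lambda$ or $\psi_a+2\Lambda$. So \eqref{eq:psi} settles the case $\delta\ge\varepsilon$. Now let $\delta<\varepsilon$ and $0<\phi_*(x)-\phi_a(x)\le\delta$. We claim that $\Lambda(x)\le\delta$. This is immediate unless the gap equals $\psi_a(x)$. In that case $\psi_a(x)+\varepsilon\in(\varepsilon,\varepsilon+\delta]$ is not a side length. It thus equals $|x_k-z|$ for some $k$ and some $z\in\varepsilon\mathbb Z$, and the claim follows. In addition, $Q_J(x)\subseteq\{\psi_a\le2\varepsilon\}$. By \eqref{eq:psi} and \eqref{eq:thin}, such points have mass $\lesssim\varepsilon^\alpha(\delta/\varepsilon)^\alpha=\delta^\alpha$.

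\emph{Reference arms.} The set $\{0<\dist(x_1,U_a)\le\delta\}$ has mass at most $4\delta$. Any other point with gap in $(0,\delta]$ satisfies $x\in\Omega$, $x_1\in U_a$ and $\Lambda(x)\le\delta$. Up to a null set, $\{x\in\Omega:x_1\in U_a\}$ is a union of cubes of level $J$. By \eqref{eq:w} and \eqref{eq:scales}, its mass is at most $2w/K+\varepsilon\lesssim(\varepsilon/c_*)^\alpha$. Now apply \eqref{eq:thin}.
\end{proof}

\paragraph{Bounding the information in each batch:} Fix a policy. Let $\mathcal H_j$ be generated by its seed, all $T$ contexts, and the rewards of the first $j$ batches. The rules and actions of batches $1,\dots,j+1$ are $\mathcal H_j$-measurable. Write $\TV_j$ for total variation distance on $\mathcal H_j$, and $P_f$ for the law under mean rewards $f$.

\begin{lemma}\label{lem:trunc}
Suppose $f$ and $f'$ differ only in arm $a$, only on a set $W$, and by at most $r$. Let $N=\#\{t\le t_j:X_t\in W,\ a_t=a\}$. For every $H>0$,
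\[
\TV_j(P_f,P_{f'})\le P_f(N>H)+\frac{r\sqrt H}{2\sigma}.
\]
\end{lemma}

\begin{proof}
Reveal the seed and the contexts, and then the rewards of rounds $1,\dots,t_j$ in order. Stop just before the reward of any pull that takes the count above $H$. Each action is determined by what has already been revealed, and at most $H$ revealed rewards have different conditional laws under $f$ and $f'$. By the chain rule, the two laws of the stopped observation have Kullback--Leibler divergence at most $Hr^2/(2\sigma^2)$. For $E\in\mathcal H_j$, the event $E\cap\{N\le H\}$ is determined by the stopped observation. Pinsker's inequality gives $P_f(E)-P_{f'}(E)\le P_f(N>H)+r\sqrt H/(2\sigma)$.
\end{proof}

Let $\P$ be the joint law of the random instance and the observations. Fix $x\in\Omega$. For $a\le K'$ and $l_0\le l\le J$, define
\[
\P^{a,l}=\P(\,\cdot\mid x\in F_{a,l}),\qquad \P^{a,\pm}=\P(\,\cdot\mid Z_a(x)=\pm1).
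\]
The next lemma shows that, on average over arms, $m$ batches reveal little about a positive sign at $x$.

\begin{lemma}\label{lem:info}
There is a choice of $c_*$, depending only on $d,\alpha,\sigma$, for which
$\frac1{K'}\sum_{a\le K'}\TV_m(\P^{a,J},\P^{a,+})\le\frac18$.
\end{lemma}

\begin{proof}
\emph{Step 1: a coupling.} Let $W_l=\{y\in\X:\dist(y,Q_l(x))<2^{-l}\}$. This set lies in $\Omega'$, so $P_X(W_l)\le3^dw^\theta2^{-ld}$. Think of the coins and signs as drawn in advance for all cubes, retained or not. Conditioning on $x\in F_{a,l}$ fixes the coins of arm $a$ at the strict ancestors of $Q_l(x)$. Conditioning on $Z_a(x)=1$ also fixes its coins at $Q_l(x),\dots,Q_{J-1}(x)$ and its sign at $Q_J(x)$. Couple the two priors by sharing all other coins and signs.

The coupled constructions differ only for arm $a$ and only inside $Q_l(x)$, which both retain. For $y\notin W_l$, no descendant of $Q_l(x)$ gives a smaller term than $Q_l(x)$ in the definition of $\psi_a(y)$. So the two versions of $\phi_a$ agree outside $W_l$. On $W_l$ both lie in $[-2^{-l},2^{-l}]$. Thus the coupled instances differ only in arm $a$, only on $W_l$, and by at most $2^{-l}$.

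\emph{Step 2: dilution.} Fix $j\ge1$ with $l_j\le J$. Let $N_a=\#\{t\le t_j:X_t\in W_{l_j},\ a_t=a\}$ and $H=c_j4^{l_j}$. We have $\P^{a,l}\le\P/\chi_l$ and $\sum_a\E N_a\le s_jP_X(W_{l_j})$. For $l_0\le l\le\min\{l_{j-1},J\}$, Markov's inequality, \eqref{eq:scales} and \eqref{eq:profile} give
\begin{equation}\label{eq:dilute}
\frac1{K'}\sum_{a\le K'}\P^{a,l}(N_a>H)\le\frac{3^ds_jw^\theta2^{-l_jp}}{c_jK'\chi_{l_{j-1}}}\lesssim c_j^{\,p-1-\alpha}\le c_j .
\end{equation}

\emph{Step 3: induction.} For $j\ge0$ with $l_j\le J$, let $e_j=\frac1{K'}\sum_{a\le K'}\TV_j(\P^{a,l_j},\P^{a,+})$. Then $e_0=0$, because $\mathcal H_0$ is independent of the instance. For $j\ge1$, average Lemma~\ref{lem:trunc} over the coupling, with the two instances in either order:
\[
\TV_j(\P^{a,l_j},\P^{a,+})\le\min\big\{\P^{a,l_j}(N_a>H),\ \P^{a,+}(N_a>H)\big\}+\frac{\sqrt{c_j}}{2\sigma}.
\]
If $l_{j-1}>l_j$, use the first term of the minimum and \eqref{eq:dilute} with $l=l_j$. This gives $e_j\le C\sqrt{c_j}$, with $C=C(d,\alpha,\sigma)$.

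If $l_{j-1}\le l_j$, use the second term. The count $N_a$ is $\mathcal H_{j-1}$-measurable, which is where the batch constraint enters. Therefore
\[
\P^{a,+}(N_a>H)\le\P^{a,l_{j-1}}(N_a>H)+\TV_{j-1}(\P^{a,l_{j-1}},\P^{a,+}),
\]
and \eqref{eq:dilute} gives $e_j\le e_{j-1}+C\sqrt{c_j}$.

Start at $j=m$ and descend until the first case occurs or $j=0$. Every index visited has $l_j\le J$. We obtain $e_m\le C\sum_{j\le m}\sqrt{c_j}\le4C\sqrt{c_*}$, which is at most $1/8$ for small $c_*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Fix $c_*$ by Lemma~\ref{lem:info} and then $D_0$ by Lemma~\ref{lem:class}. The prior is supported on $\mathcal P$. Put $\zeta=K'\chi_J\xi$. By \eqref{eq:scales}, $1\lesssim\zeta\le1/2$. For $x\in\Omega$, independence of the arms and \eqref{eq:star} give
\[
\E\phi_*(x)=\Lambda(x)\big(1-(1-\chi_J\xi)^{K'}\big)\ge\Lambda(x)(1-e^{-\zeta})\ge\tfrac34\zeta\Lambda(x).
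\]
Let $t\le t_{m+1}$, so that $E_a=\{\pi_t(x)=a\}\in\mathcal H_m$. Reference arms have $\phi_a\le0$, and random arms have $\phi_a\le Z_a\Lambda$. Also $\P^{a,J}=\xi\P^{a,+}+(1-\xi)\P^{a,-}$ and $2\xi\le1$. Hence
\begin{align*}
\E\phi_{\pi_t(x)}(x)&\le\Lambda(x)\chi_J\sum_{a\le K'}\big[\xi\P^{a,+}(E_a)-(1-\xi)\P^{a,-}(E_a)\big]\\
&=\Lambda(x)\chi_J\sum_{a\le K'}\big[2\xi\P^{a,+}(E_a)-\P^{a,J}(E_a)\big]\\
&\le2\xi\Lambda(x)\chi_J\sum_{a\le K'}\TV_m(\P^{a,J},\P^{a,+})\ \le\ \tfrac14\zeta\Lambda(x).
\end{align*}
The context $X_t$ is independent of the instance and of the rule $\pi_t$ jointly. By \eqref{eq:scales} and \eqref{eq:w},
\[
\E\Delta_{a_t}(X_t)\ge\frac{\min\{1,L\}}4\,\zeta\int_\Omega\Lambda\,dP_X\gtrsim w\varepsilon\gtrsim w\delta_m=\Phi(\bs).\qedhere
\]
\end{proof}

\section{Proofs for the Rate}\label{app:rate}

\begin{proof}[Proof of Lemma~\ref{lem:Phi}]
(a) The monomial $K^{1-\theta\gamma}G_i^{-\gamma}$ has $b_j=\gamma q^{m-j}/S_{m-i+1}(q)$ for $j\ge i$, and $b_j=0$ otherwise. These exponents sum to $\gamma$. The monomial $\Psi$ has $b_j=q^{m-j}/p$, with sum $(1-q^m)/(p-\alpha)<\gamma$. Passing from $\bs$ to $\bs'$ multiplies each monomial by at most $\lambda^\gamma4^{\sum_{k\ge0}kq^k}$.

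(b) Write $\delta_j(w)$ for the solution of \eqref{eq:profile}, for any $w>0$. Since $k_2\le k_1$ and $\bs$ is nondecreasing, induction shows that $\delta_j(w)$ is nonincreasing in $j$. It is also nonincreasing in $w$. For $\lambda\ge1$, a further induction using $\theta+1+\alpha/\beta=p/\beta$ gives $\delta_j(w/\lambda)\le\lambda^{1/\beta}\delta_j(w)$. As $\beta>1$, the product $w\delta_m(w)$ increases with $w$.

At $w=1$ we have $k_{j+1}\le K\delta_j^\alpha$, so $\delta_m(1)\le\Psi(\bs)$. If $s_1\ge K$, then all $\delta_j(1)\le1$, and equality holds.

Next put $\delta_*=(K^\theta G)^{-1/(p+\alpha\theta)}$ and $w_*=K\delta_*^\alpha$. At $w=w_*$, the numbers $y_j=(\delta_j/\delta_*)^p$ satisfy $y_j=k_jG/s_j$ and $k_{j+1}=\min\{K,y_j^q\}$. Unrolling this recursion gives
\[
y_m=\min_{1\le i\le m}K^{q^{m-i}}\prod_{j=i}^m(G/s_j)^{q^{m-j}}=\min_{1\le i\le m}(G/G_i)^{S_{m-i+1}(q)}=1 .
\]
So $\delta_m(w_*)=\delta_*$, and $w_*\delta_*=K^{1-\theta\gamma}G^{-\gamma}$.

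Take $w=\min\{1,w_*\}$. By monotonicity in $w$, we have $w_*\ge1$ exactly when $K\delta_m(1)^\alpha\ge1$. Hence $w=\min\{1,K\delta_m(w)^\alpha\}$. Also $w\delta_m(w)=\min\{\delta_m(1),w_*\delta_*\}\le\Phi(\bs)$. The statements for $s_1\ge K$ follow from $\delta_m(1)=\Psi(\bs)\le1$.

(c) Run the recursion in \eqref{eq:rho} with any $R\ge K$ in place of $\rho$. We have $\tau_2\ge\tau_1$, since $\Psi(R)\le1$. Suppose $\tau_1\le\dots\le\tau_m$. Appending $\tau_m$ to the preceding terms replaces each $G_i$ by a weighted geometric mean of $G_i$ and $\tau_m\ge G_i$, so it does not decrease $G$. By the proof of (b), it does not increase $\Psi$. Hence $\tau_{m+1}\ge\tau_m$. By (a), $\tau_M$ is continuous and strictly increasing in $R$, and it is at least $R$. At $R=K$, (b) shows that every $\tau_m$ equals $K$. Thus $\tau_M=T$ has exactly one solution.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
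Write $\Phi_m$ and $\Psi_m$ for the values at $(\tau_1,\dots,\tau_m)$.

(i) Abbreviate $S_m=S_m(\gamma)$. We have $\tau_m/K=G_m\le G\le\tau_m$ and $\Psi_m\ge\tau_m^{-\gamma}$. Thus $\tau_m^{-\gamma}\le\Phi_m\le K^\kappa\tau_m^{-\gamma}$. Induction gives $\rho^{S_m}K^{-\kappa S_{m-1}}\le\tau_m\le\rho^{S_m}$, and $m=M$ yields both inequalities.

For the equality, put $y=\log_\rho K$ and consider the candidate values $\log_\rho\tau_j=S_j-\kappa S_{j-1}y$. The base-$\rho$ logarithm of each monomial in $\Phi_m$ is then an affine function of $y$. At $y=0$, the monomial coming from $G_m$ has logarithm $-\gamma S_m$. All the others have strictly larger logarithm, because $S_j$ is strictly increasing and $1/(p-\alpha)<\gamma$. These finitely many strict inequalities, for $m<M$, persist for $0\le y\le y_M$ with some $y_M>0$. For such $y$ the candidate values solve the recursion. Since $\rho\ge T^{1-\gamma}$, we may take $c_M=(1-\gamma)y_M$.

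(ii) We have $\Psi_m=(K/\tau_m)^{1/p}\Psi_{m-1}^q$ and $\tau_m\ge\rho/\Psi_{m-1}$. Hence $\Psi_m\le(K/\rho)^{1/p}\Psi_{m-1}^{\gamma_0}$, and
\[
T\ge\rho/\Psi_{M-1}\ge\rho\,(\rho/K)^{S_{M-1}(\gamma_0)/p}.
\]
This is the stated bound. Since $\tau_j\le T$, we also have $\Psi_m\ge(K/T)^{1/(p-\alpha)}$. If $K^p\ge T^\alpha$, this implies $K\Psi_m^\alpha\ge1$. Then $\Phi_m=\Psi_m$ for all $m$ by Lemma~\ref{lem:Phi}(b), and equality holds throughout.

(iii) The case $M=1$ is immediate once $A\mu\ge1$, so let $M\ge2$. The bounds $G\le T$ and $\Psi_m\ge(K/T)^{1/(p-\alpha)}$ give $\rho=T\Phi_{M-1}\ge\rho_\infty$. Put $z_j=\ln(T/\tau_j)\in[0,\ln T]$. Bound $\Phi_m$ by the monomial coming from $G_1$ if the first term attains the minimum in $\rho_\infty$, and by $\Psi_m$ otherwise. In both cases
\begin{equation}\label{eq:z}
z_{m+1}+\ln(\rho/\rho_\infty)\le\sum_{j\le m}b_jz_j+q^{m-1}\ln T,
\end{equation}
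with $b_j$ as in Lemma~\ref{lem:Phi}(a). Choose $\mu\in(q,1)$ so close to $1$ that $\sum_{k\ge0}q^k(\mu^{-k-1}-1)\le(1-\gamma)/2$. Then $\sum_jb_j\mu^{j-m-1}\le(1+\gamma)/2$. Let $A=2/((1-\gamma)\mu^2)$, so that $z_1\le A\mu\ln T$. If $z_j\le A\mu^j\ln T$ for all $j\le m$, the right side of \eqref{eq:z} is at most $A\mu^{m+1}\ln T$. Both terms on the left are nonnegative, so the induction continues. At $m=M-1$ it gives $\ln(\rho/\rho_\infty)\le A\mu^M\ln T$.
\end{proof}

\end{document}
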